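# Minimax Regression with Hypernode Graphs: Groups of Logarithmic Size are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how large the interacting groups of a network must be for regularized learning to be statistically optimal. We consider regression of a function of Hölder smoothness $s>1$ in dimension $d$. We construct hypernode graphs with $O_s(\log d)$ nodes per hyperedge whose Laplacians attain the minimax mean squared error $n^{-2s/(2s+d)}$ on every design. Hyperedges that annihilate Taylor polynomials need order $d^{\lceil s\rceil-1}$ nodes. We then prove that $\Omega_s(\log d)$ nodes are necessary on a random design. The lower bound holds for every sum of convex penalties on small groups, with no assumption of locality or on the weights, and it allows tuning on the labels. For $1<s\le 2$, the critical size is $\log d/\log\frac{s}{s-1}+O(1)$. The proofs relate regularizers to lookup tables and to lower bounds for static data structures.

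**Keywords:** Hypernode Graphs, Graph Laplacians, Spectral Learning, Minimax Rates, Convex Regularization, Cell Sampling.

## 1. Introduction

A common way to learn from a point cloud is to build a graph on it and penalize functions that vary along the edges. Hypergraphs let more than two nodes interact, but Agarwal et al. (2006) showed that their classical Laplacians reduce to graph Laplacians. Ricatte et al. (2014) introduced hypernode graphs, in which a hyperedge compares weighted sums over two groups of nodes. In the extended version of their work, they proved that no graph has the same smooth functions as a single hyperedge between two pairs. So group interactions express more than graphs. This does not say how much they help a learner, or how large the groups should be. Even the empirical gains of higher-order models are under debate (Bu et al., 2026).

We answer both questions for nonparametric regression. A function of smoothness $s$ on $[0,1]^d$ is observed with noise at $n$ random points, and the best possible mean squared error is of order $n^{-2s/(2s+d)}$ (Stone, 1982). Let $r^*(s,d)$ be the least group size with which penalized least squares can reach this rate. For $s\le1$, a graph that ties together the points in each cell of a grid suffices. We prove that
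$$r^*(s,d)=\Theta_s(\log d)\quad\text{for every } s>1,\qquad r^*(2,d)=\log_2 d+O(1).$$
The upper bound is attained by a hypernode graph Laplacian, while the lower bound allows arbitrary convex penalties. For example, $9\le r^*(2,1000)\le 12$.

Earlier analyses concern particular constructions. Green et al. (2021a) proved that Laplacian smoothing on neighborhood graphs is optimal over first-order Sobolev balls when $d\le3$, and asked whether it can be adapted to higher smoothness. They later obtained higher-order rates by spectral projection (Green et al., 2021b), which is not a penalty on small groups. García Trillos et al. (2022) and Weihs et al. (2025) gave upper bounds for powers of Laplacians and their hypergraph versions. Limitations are known for grids (Sadhanala et al., 2016) and for local kernels (Bengio et al., 2005). We know of no published lower bound that holds for all penalties of a given group size.

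The usual route to higher accuracy is to annihilate polynomials of degree $m=\lceil s\rceil-1$, as the Hessian energy of Kim et al. (2009) does for $m=1$. For a fixed stencil under dilation, this is unavoidable (Davydov and Schaback, 2019). On generic points it takes more than $\binom{m+d}{m}$ nodes, hence at least 1002 in the example above. Our construction instead uses a small fraction of the nodes to store lookup tables. For $s\le2$ these are a multivariate form of the bipartite and multipartite tables of computer arithmetic (Das Sarma and Matula, 1995; de Dinechin and Tisserand, 2005).

The lower bound is the main part of the paper. We first show that every accurate convex regularizer contains such tables, in the form of a dictionary in which many function evaluations are sparse. We then rule out small dictionaries. For this we use cell sampling (Siegel, 2004; Panigrahy et al., 2010; Larsen, 2012) at several scales, together with the passage to a spread link familiar from the sunflower problem (Alweiss et al., 2021).

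## 2. Hypernode Graphs and Regularizers

We describe the model of Ricatte et al. (2014) through the rows of its gradient matrix.

**Definition 1** *A* hyperedge *on the nodes $\{1,\dots,n\}$ is a nonzero vector $a\in\mathbb R^n$ with $\sum_i a_i=0$. A* hypernode graph *is a finite list of hyperedges. Its* Laplacian *is $\Delta=\sum_a aa^T$, and its* order *is the largest number of nonzero entries of a hyperedge.*

The two hypernodes of $a$ are its positive and negative supports, and node $i$ has weight $a_i^2$. The zero sum is the Equilibrium Condition.

**Definition 2** *A* regularizer of order $r$ *is a function $\Phi(g)=\sum_{|S|\le r}\varphi_S(g_S)$ on $\mathbb R^n$, not identically $+\infty$, where each $\varphi_S:\mathbb R^S\to(-\infty,+\infty]$ is convex and lower semicontinuous. Its estimator is*
$$\hat g(y)=\arg\min_g\ \tfrac12|y-g|^2+\Phi(g).$$

A hypernode graph gives the regularizer $\frac12 g^T\Delta g$ of the same order. Graph Laplacians, normalized or not, graph $p$-Laplacians and graph total variation have order 2. Hypergraph total variation (Hein et al., 2013) has the order of its largest hyperedge.

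Throughout, $s>1$, $m=\lceil s\rceil-1$ and $\theta=s/(s-1)$. Let $\mathcal F_s$ be the class of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,m$ are bounded by 1, those of order $m$ being $(s-m)$-Hölder with constant 1. A *design* is a list $x_1,\dots,x_n\in[0,1)^d$. In the *random design* the points are independent and uniform. The labels are $y_i=f(x_i)+\xi_i$ with independent standard Gaussian noise. Given the design, we put
$$\operatorname{err}(\Phi,f)=\mathbb E_\xi\,\frac1n\sum_i\big(\hat g_i-f(x_i)\big)^2,\qquad \operatorname{Risk}(\Phi)=\sup_{f\in\mathcal F_s}\operatorname{err}(\Phi,f).$$
The regularizer may depend in any way on $s$ and on the design. Implicit constants in the proofs of the two theorems may depend on $s$, $d$ and other fixed parameters, but never on $n$, $f$, $\Phi$ or the design.

**Theorem 3** *Let $J=\max(2,\lceil\log_\theta(sd/2)\rceil)$. Let $K_s=1$ if $s\le2$, and $K_s=\binom{\lceil m(s+1)\rceil}{m}$ otherwise. On every design there is a hypernode graph of order at most $K_sJ+2$ with risk $O(n^{-2s/(2s+d)})$.*

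**Theorem 4** *Let $r\ge2$ satisfy $s(d-r+2)>d$, and let*
$$\alpha>\alpha(r,s,d):=\frac sd\left[1-\Big(1-\frac{d}{s(d-r+2)}\Big)^{r-1}\right].$$
*There are $c>0$ and, for all large $n$, a probability measure $\pi$ on $\mathcal F_s$ with the following property. With probability at least $1-e^{-n^c}$ over the random design, every regularizer $\Phi$ of order $r$ satisfies*
$$\pi\{f:\operatorname{err}(\Phi,f)\le n^{-2\alpha}\}\le e^{-n^c}.$$
*In particular, $\operatorname{Risk}(\Phi)>n^{-2\alpha}$.*

For graphs, $\alpha(2,s,d)=1/d$ whatever the smoothness. In general, with $b=s(d-r+2)-d$ and $\gamma>0$, a rearrangement gives
$$\alpha(r,s,d)<\frac{s}{d+\gamma}\iff\Big(1+\frac db\Big)^{r-1}<1+\frac d\gamma. \tag{1}$$

Formally, $r^*(s,d)$ is the least $r$ for which the infimum of the risk over regularizers of order $r$ is $O(n^{-2s/(2s+d)})$ in probability on the random design.

**Corollary 5** *For fixed $s>1$, as $d\to\infty$,*
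$$1+\log_\theta\frac d{2s}-o(1)\ \le\ r^*(s,d)\ \le\ K_s\Big\lceil\log_\theta\frac{sd}2\Big\rceil+2 .$$
*For $s\le2$ the two bounds differ by at most $4+o(1)$.*

**Proof** The upper bound is Theorem 3. Hence $r=\max(r^*,2)$ is $O_s(\log d)$, so $b>0$ and $\log(1+d/b)=\log\theta+O_s(\log d/d)$. Theorem 4 and (1) with $\gamma=2s$ force $(1+d/b)^{r-1}\ge1+d/(2s)$, which gives the lower bound. For $s\le2$ we have $s\le\theta$, and the difference is at most $2+2\log_\theta s+o(1)$. ∎

## 3. Hypernode Graphs of Logarithmic Order

We first write a smooth function as a sum of a few small tables. We then store these tables in the nodes of a hypernode graph.

### 3.1 Tables for Smooth Functions

For real $t\ge0$, let $[x]_t$ be $x$ with each coordinate truncated to $\lceil t\rceil$ binary digits. Then $|x-[x]_t|=O(2^{-t})$. For $t'\ge t$, the difference $[x]_{t'}-[x]_t$ takes $O(2^{d(t'-t)})$ values.

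Fix any integer $J\ge2$ and a scale $h=2^{-L}\le1$, with $L$ real. For $0\le j\le J$, put
$$u=\frac{L}{\theta^J-1},\qquad k_j=u(\theta^J-\theta^j),\qquad t_j=sL-(s-1)k_j,\qquad c_j=[x]_{k_j}.$$
Thus $k_0=t_0=L$, $k_J=0$ and $t_J=sL$. Moreover,
$$k_j+u\theta^j=L+u,\qquad t_{j+1}-t_j=u\theta^j,\qquad t_{j+1}-k_j=u\big((s+1)\theta^j-s\big). \tag{2}$$

A *region* is a dyadic cube on which $c_{J-1}$ is constant. Its side is of order $\ell=2^{-k_{J-1}}$. The *parameters* of a region are the numbers $\partial^\nu f(c)$, where $|\nu|\le m$ and $c$ is a value of $c_0$ in the region. There are $O(\ell^dh^{-d})$ of them.

An *entry* is a linear form in these parameters with $O(1)$ terms and bounded coefficients. A *table* assigns an entry to every point of the region, and its *size* is the number of distinct entries. Tables do not depend on $f$.

**Lemma 6** *Every region has $K_sJ$ tables of size $O(\ell^dh^{-d}2^{du})$ whose entries at $x$ sum to $f(x)+O(h^s)$, for all $x$ in the region and all $f\in\mathcal F_s$.*

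**Proof** Suppose first that $s\le2$, and put $w_j=[x]_{t_{j+1}}-[x]_{t_j}$. Then $x=c_0+\sum_{j<J}w_j+O(h^s)$. Also
$$|\nabla f(c_0)-\nabla f(c_j)|\,|w_j|=O(2^{-(s-1)k_j-t_j})=O(h^s).$$
Taylor's formula therefore gives
$$f(x)=f(c_0)+\sum_{j<J}\nabla f(c_j)\cdot w_j+O(h^s).$$
Merge $f(c_0)$ with the term $j=0$. The $j$th term depends only on $(c_j,w_j)$, which by (2) takes $O(\ell^d2^{d(L+u)})$ values in the region.

Now let $s>2$. For $j<J$, let $P_j$ be the Taylor polynomial of $f$ of degree $m$ at $c_j$. Put $P_J=0$ and $D_j=P_j-P_{j+1}$. Then $f(x)=\sum_{j<J}D_j(x)+O(h^s)$.

On the dyadic cube with corner $c_j$, both $\nabla P_j$ and $\nabla P_{j+1}$ are within $O(2^{-(s-1)k_{j+1}})$ of $\nabla f$. Hence $D_j(x)=D_j([x]_t)+O(h^s)$ whenever $t\ge t_{j+1}$. By (2), we may take $t=k_j+Mu\theta^j/m$ with $M=\lceil m(s+1)\rceil$.

Cutting $[k_j,t]$ into $M$ equal intervals gives $[x]_t=c_j+w_1+\dots+w_M$, where each $w_i$ takes $O(2^{du\theta^j/m})$ values. Each monomial in the expansion of $D_j(c_j+w_1+\dots+w_M)$ involves at most $m$ of the $w_i$. Assign it to an $m$-subset of $\{1,\dots,M\}$ containing their indices, and make one table for each subset. Since $c_j$ determines $c_{j+1}$, this table depends only on $c_j$ and on $m$ of the $w_i$. Its size is again $O(\ell^d2^{d(L+u)})$. ∎

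### 3.2 Modeling Tables with Hypernode Graphs

In a region with corner $c$, subtract the parameter $f(c)$ from the entries of the first table. The tables now sum to $f(x)-f(c)+O(h^s)$. Create one *register* for each parameter and one for each partial sum of each entry of each table. Let $N=O(\ell^dh^{-d}2^{du})$ bound the number of registers in a region.

**Algorithm 1** Construction of the hyperedges of a region

1. If the region contains at most $N$ design points, join them by a path of ordinary edges and stop.
2. Choose a reference node $o$ and a further node $a$ for each register, all distinct and in the region. Write $z_a=(g_a-g_o)/\ell$.
3. For each partial sum $a$, obtained from the previous partial sum $a'$ by adding $\lambda$ times the parameter $p$, add the hyperedge given by the linear form $z_a-z_{a'}-\lambda z_p$. Omit $z_{a'}$ for the first partial sum.
4. For each remaining node $i$, add the hyperedge $g_i-g_o-\sum_a z_a$, where $a$ ranges over the registers holding the $K_sJ$ entries at $x_i$.

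Each of these forms is nonzero and vanishes on constant vectors, so it is a hyperedge. It involves at most $\max(4,K_sJ+2)=K_sJ+2$ nodes.

### 3.3 Bounding the Risk

**Proof of Theorem 3** Let $\Delta$ be the Laplacian obtained from all regions. A vector in $\operatorname{Null}(\Delta)$ is determined by one value per region and by the parameter registers. So $\dim\operatorname{Null}(\Delta)=O(h^{-d})$.

Given $f\in\mathcal F_s$, define $g\in\operatorname{Null}(\Delta)$ as follows. In a region with corner $c$ handled by Step 1, take the constant $f(c)$. In the other regions, take $g_o=f(c)$ and give each parameter register $z_p$ its true value. All $z_a$ are then $O(1)$. Hence $|g_i-f(x_i)|=O(\ell)$ at no more than $N+1$ nodes per region, and by Lemma 6 it is $O(h^s)$ at all other nodes.

We have $k_{J-1}=u\theta^J/s$ and $\theta^J\ge sd/2$, so $2^{du}\ell^2\le1$. Identifying $f$ with its vector of values, we obtain
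$$|g-f|^2=O(nh^{2s}+h^{-d}2^{du}\ell^2)=O(nh^{2s}+h^{-d}).$$

Multiply all hyperedges by $\sqrt\mu$. The estimator is $Sy$ with $S=(I+\mu\Delta)^{-1}$. As $Sg=g$, the bias satisfies $|(I-S)f|\le|f-g|$. The variance $\operatorname{Tr}S^2$ is at most $\dim\operatorname{Null}(\Delta)+1$ for large $\mu$. The risk is therefore $O(h^{2s}+h^{-d}/n)$, and we take $h=n^{-1/(2s+d)}$. ∎

## 4. Regularizers and Sparse Dictionaries

In the construction above, some nodes hold values that are not estimates at their own position, and hyperedges amplify small differences between nodes. A lower bound must allow for both. In this section we show that any accurate regularizer yields a dictionary in which only a few vectors are unconstrained.

From now on $q=r-1$. A *dictionary* is a finite list of vectors in $\mathbb R^T$. It *$\delta$-covers* $Y$ if $Y$ is within distance $\delta$ of the span of at most $q$ of its members.

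Fix a design, a regularizer $\Phi$ of order $r$, and functions $f_t^+,f_t^-\in\mathcal F_s$ for $1\le t\le T$. Assume that
$$\operatorname{err}(\Phi,f_t^\pm)\le\varepsilon^2\quad\text{for all $t$ and both signs},\qquad 0<\varepsilon\le1/13. \tag{3}$$
Let $g_t^\pm=\mathbb E\,\hat g(f_t^\pm+\xi)$, and define vectors of $\mathbb R^T$ by
$$F(x)=\tfrac12\big(f_t^+(x)-f_t^-(x)\big)_{t\le T},\qquad v_i=\tfrac12\big(g_t^+(i)-g_t^-(i)\big)_{t\le T}.$$
By Jensen's inequality,
$$\sum_i|v_i-F(x_i)|^2\le Tn\varepsilon^2. \tag{4}$$

### 4.1 Denoising Forces Short Linear Relations

**Proposition 7** *Under (3), for at least $n/2$ nodes $i$, the vector $v_i$ is $13rT\varepsilon$-covered by $(v_j)_{j\ne i}$.*

**Proof** Put $\kappa=13\varepsilon$ and $\delta=rT\kappa$, and let $U$ be the set of nodes for which the conclusion fails. If $|S|\le r$ and $i\in S\cap U$, there is $\beta^{S,i}\in\mathbb R^T$ of norm at most $1/\delta$ that has inner product 1 with $v_i$ and is orthogonal to $v_j$ for $j\in S\setminus\{i\}$.

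Let $z\in[-1,1]^n$ be supported on $U$, and put $\beta=(\delta/r)\sum_{i\in S\cap U}z_i\beta^{S,i}$. Then $|\beta|\le1$ and $\langle\beta,v_j\rangle=T\kappa z_j$ for $j\in S$. Let $\bar g$ be the average of the $2T$ vectors $g_t^\pm$. On the coordinates in $S$,
$$\bar g\pm\kappa z=\frac1{2T}\sum_t\big[(1\pm\beta_t)g_t^++(1\mp\beta_t)g_t^-\big].$$
These are convex combinations. Apply $\varphi_S$ and average over the two signs, so that $\beta$ cancels. Summing over $S$ gives
$$\tfrac12\big[\Phi(\bar g+\kappa z)+\Phi(\bar g-\kappa z)\big]\le\frac1{2T}\sum_{t,\pm}\Phi(g_t^\pm). \tag{5}$$

Now draw $f$ uniformly from the $2T$ functions, independently of $\xi$, and let $y=f+\xi$. Take $z_i=\operatorname{sign}\xi_i$ on $U$. The variable $\Phi(\hat g)$ is integrable, since $\Phi$ has an affine minorant and the objective at $\hat g$ is at most its value at any fixed point. The symmetry of $z$, (5) and Jensen's inequality give $\mathbb E\,\Phi(\bar g+\kappa z)\le\mathbb E\,\Phi(\hat g)$.

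The vector $y-\hat g$ is a subgradient of $\Phi$ at $\hat g$. Writing $\hat g=f+e$, we get
$$0\ge\mathbb E\langle\xi-e,\ \bar g-f+\kappa z-e\rangle\ge\kappa\sqrt{2/\pi}\,|U|-\mathbb E\langle\xi,e\rangle-\mathbb E\langle e,\bar g-f+\kappa z\rangle .$$
Here $\mathbb E|e|^2\le n\varepsilon^2$ and $|\bar g-f+\kappa z|\le4\sqrt n$. By Cauchy–Schwarz, $13\sqrt{2/\pi}\,|U|\le5n$. Hence $|U|<n/2$. ∎

### 4.2 Extracting a Dictionary

These relations may have huge coefficients, so we cannot simply replace $v_j$ by $F(x_j)$. The next result sets aside the nodes that carry the large coefficients.

**Proposition 8** *For every $\Lambda\ge1$ there are $\rho>0$ and $C$, depending only on $\Lambda,r,T$, such that (3) implies the following. There are disjoint node sets $I$ and $B$, with $|I|\ge\rho n$ and $|I|\ge\Lambda|B|$, such that the dictionary*
$$(F(x_j))_{j\notin I},\ (v_j)_{j\in B}$$
*$C\varepsilon$-covers $F(x_i)$ for all $i\in I$.*

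**Proof** Put $G=2^r\Lambda+1$ and $\rho=G^{-r}/4$. Let $B_0$ be the set of nodes with $|v_j-F(x_j)|>\varepsilon\sqrt{T/\rho}$. By (4), $|B_0|\le\rho n$.

For each node $i$ given by Proposition 7, fix a relation $|\sum_ja_jv_j|\le13rT\varepsilon$ with at most $r$ nonzero coefficients and $a_i=1$. List its nodes by decreasing $|a_j|$, and end the list at $i$. Let $B_l$ consist of $B_0$ and the first $l$ nodes of every list.

We have $|B_r|\ge n/2>G^r\rho n$. So there is a first $l\ge1$ with $|B_l|>G^l\rho n$. Set $B=B_{l-1}$ and $P=B_l\setminus B$. Then
$$|P|\ge(G-1)G^{l-1}\rho n\ge2^r\Lambda\max(|B|,\rho n).$$

Every $j\in P$ is the $l$th node of some list. Divide that relation by $a_j$, which has absolute value at least 1. It now expresses $v_j$, with error at most $13rT\varepsilon$, through at most $q$ other nodes, called the partners of $j$. Partners outside $B$ have coefficients in $[-1,1]$. Replacing $v$ by $F$ at $j$ and at these partners adds an error of at most $r\varepsilon\sqrt{T/\rho}$.

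Finally, mark each node independently with probability $1/2$. Let $I$ be the set of marked nodes of $P$ with no marked partner. Some marking gives $|I|\ge2^{-r}|P|$. ∎

### 4.3 Counting Dictionaries

We will take union bounds over dictionaries. Rounding their vectors would not preserve ill-conditioned spans, so we use the following substitute, proved in Appendix A.

**Lemma 9** *Fix integers $T,p\ge1$ and a radius $A\ge1$. Let $\mathcal D_0$ be a list of at most $n$ vectors in $\mathbb R^T$, let $w\le n$, and let $0<\delta<1$. There is a set $\mathcal N\subset(\mathbb R^T)^w$ of size at most $(2n/\delta)^{Cw}$, with $C=C(T,p,A)$, such that every $W\in(\mathbb R^T)^w$ has a representative $W'\in\mathcal N$ with the following property. If $|Y|\le A$ and $Y$ is within $\delta$ of the span of at most $p$ members of $(\mathcal D_0,W)$, then $Y$ is within $3\delta$ of the span of the members of $(\mathcal D_0,W')$ in the same positions.*

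## 5. Lower Bounds for Regularizers of Bounded Order

In this section we construct $\pi$. We show that for functions drawn from it, a dictionary of size $n$ covers $F(x)$ only on a small set of points $x$. Together with Proposition 8, this will prove Theorem 4. Throughout, $n$ is large.

### 5.1 Random Functions with Several Scales

Choose $\gamma>0$ with $\alpha(r,s,d)<s/(d+\gamma)<\alpha$. Let $h$ be the largest power of $1/2$ with $n\le h^{-d-\gamma}$. Recall that $b=s(d+1-q)-d>0$, which implies $q\le d$. For $\eta>0$, define $0<\sigma_0<\dots<\sigma_q$ by
$$b\,\sigma_k=(d+3)\eta+\sum_{j<k}(\gamma+d\sigma_j+2\eta). \tag{6}$$
As $\eta\to0$, the number $\sigma_q$ tends to $(\gamma/d)\big((1+d/b)^q-1\big)$, which is less than 1 by (1). Fix $\eta$ so small that $d(1-\sigma_q)>2\eta$.

Let $R_k$ be the power of $1/2$ in $[h^{1-\sigma_k},2h^{1-\sigma_k})$, and put
$$\omega_k=h^{s\sigma_k-\eta},\qquad p_k=h^{\gamma+d\sigma_k+2\eta},\qquad \mu_k=\tfrac12h^{d+\eta}p_0\cdots p_{k-1}.$$
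Let $\mathcal Q_k$ be the partition of $[0,1)^d$ into dyadic cubes of side $R_k$. For $Q\in\mathcal Q_k$ with lower corner $c_Q$, write $x^Q=(1,(x-c_Q)/R_k)\in\mathbb R^{d+1}$.

For every $k$-dimensional subspace $V$ of $\mathbb R^{d+1}$,
$$\operatorname{vol}\{x\in Q:\operatorname{dist}(x^Q,V)\le\omega_k\}=O(R_k^d\omega_k^{d+1-k})=O(h^\eta\mu_k). \tag{7}$$
For the first bound, the vectors $\tau x^Q$, with $x$ in this set and $1\le\tau\le2$, lie in a bounded part of the $2\omega_k$-neighborhood of $V$. That part has volume $O(\omega_k^{d+1-k})$. For the second, the exponent of $h$ in the middle expression is at least $d+b\sigma_k-(d+1)\eta$, and we apply (6).

Fix a smooth function $\chi$ equal to 1 on $[0,1]^d$ and supported in $(-1,2)^d$. Let $\pi$ be the law of
$$f(x)=c_*\sum_{k=0}^q\sum_{Q\in\mathcal Q_k}R_k^s\,\chi\Big(\frac{x-c_Q}{R_k}\Big)\langle\zeta_{k,Q},x^Q\rangle,$$
where the $\zeta_{k,Q}$ are independent and uniform on $[-1,1]^{d+1}$. The supports at one scale have bounded overlap. So the $k$th inner sum has derivatives of order $j\le m+1$ of size $O(R_k^{s-j})$, and $f\in\mathcal F_s$ for a small constant $c_*>0$.

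Draw the $2T$ functions $f_t^\pm$ independently from $\pi$, and define $F$ as in Section 4. We say that a list $W$ *captures* $Q\in\mathcal Q_k$ if there are $z_0,\dots,z_k\in Q$ and $a\in[-1,1]^{k+1}$ such that

- $|\sum_la_lz_l^Q|\ge\omega_k/4$, and
- $\sum_la_lF(z_l)$ is within $rh^s$ of the span of at most $rq$ members of $W$.

Such a combination contains randomness specific to $Q$. For this reason a short list cannot capture many cubes.

**Lemma 10** *There are constants $T$ and $c>0$ such that, with probability at least $1-e^{-n^c}$ over $F$, the following holds for all $k\le q$. No list of at most $h^{3\eta/2}R_k^{-d}$ vectors captures $h^\eta R_k^{-d}/(2r)$ or more cubes of $\mathcal Q_k$.*

The proof is in Appendix B. We fix this value of $T$.

### 5.2 Small Dictionaries Cover Few Points

**Proposition 11** *Suppose that $F$ satisfies the conclusion of Lemma 10. For every dictionary $\mathcal D$ of at most $n$ vectors, the set $X$ of points $x$ such that $\mathcal D$ $h^s$-covers $F(x)$ has volume less than $h^\eta$.*

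**Proof** Suppose that $\operatorname{vol}X\ge h^\eta$. For $x\in X$, let $S(x)$ be the first set, in some fixed order, of at most $q$ members of $\mathcal D$ whose span is within $h^s$ of $F(x)$.

*Step 1: choosing a scale.* Call a dyadic cube $C$ of side $h$ rich if $\operatorname{vol}(X\cap C)\ge\mu_0$. There are at least $h^{\eta-d}/2$ rich cubes. In each one, choose a *core* $H\subset\mathcal D$ of maximum size such that
$$E=\{x\in X\cap C:H\subset S(x)\}$$
has volume at least $\mu_{|H|}$. The empty set qualifies, and $|H|\le q$.

Some size $k$ occurs in at least $h^{\eta-d}/(2r)$ rich cubes. These lie in at least $h^\eta R_k^{-d}/(2r)$ cubes $Q\in\mathcal Q_k$. In each such $Q$, keep one pair $(H,E)$ with $|H|=k$.

Put $A(x)=S(x)\setminus H$ for $x\in E$. The sequence $p_j$ is decreasing, so $\mu_{k+j}\le p_k^j\mu_k$. By the maximality of $H$, every set $A$ satisfies
$$\operatorname{vol}\{x\in E:A\subset A(x)\}\le p_k^{|A|}\operatorname{vol}E. \tag{8}$$

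*Step 2: sampling the dictionary.* Let $W_1$ contain each member of $\mathcal D$ independently with probability $p_k$. Fix one of the cubes $Q$ and a $k$-dimensional subspace $V$. Let $E'$ be the set of $x\in E$ with $\operatorname{dist}(x^Q,V)>\omega_k$. By (7), $\operatorname{vol}E'\ge\frac12\operatorname{vol}E$. Consider
$$Z=\int_{E'}p_k^{-|A(x)|}\,\mathbf 1\{A(x)\subset W_1\}\,dx.$$
Then $\mathbb EZ=\operatorname{vol}E'$. Summing (8) over the subsets of $A(x)$ gives
$$\mathbb EZ^2=\int_{E'}\int_{E'}p_k^{-|A(x)\cap A(x')|}\,dx'\,dx\le2^q\operatorname{vol}E'\operatorname{vol}E.$$
Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge2^{-r}$.

Let $W$ be the union of $\lceil\log^2n\rceil$ independent copies of $W_1$. Call $x\in E$ a *survivor* if $A(x)\subset W$. For fixed $Q$ and $V$, the probability that $E'$ has no survivor is at most $\exp(-2^{-r}\log^2n)$.

The vectors $x^Q$ are bounded. So there is a family of $n^{O(1)}$ subspaces of dimension $k$ such that, on these vectors, the $\omega_k/2$-neighborhood of any subspace of dimension at most $k$ lies in the $\omega_k$-neighborhood of a member of the family. Take a union bound over this family and over the cubes. Also apply Markov's inequality to $\mathbb E|W|=O(h^{2\eta}R_k^{-d}\log^2n)$. We obtain a list $W$ such that

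- $|W|\le h^{3\eta/2}R_k^{-d}$, and
- for each of our cubes $Q$ and each subspace $V$ of dimension at most $k$, some survivor in $Q$ has $\operatorname{dist}(x^Q,V)>\omega_k/2$.

*Step 3: eliminating the core.* In each cube, choose survivors $z_0,\dots,z_k$ such that the parallelotope spanned by the $z_l^Q$ has at least half the supremal volume. This supremum is positive by Step 2. Each $z_l^Q$ is at distance at least $\omega_k/4$ from the span of the others, since otherwise replacing it would more than double the volume. Thus
$$\Big|\sum_la_lz_l^Q\Big|\ge\frac{\omega_k}4\max_l|a_l|\qquad\text{for all }a.$$

Write $F(z_l)=Y_l+Y_l'+e_l$ with $Y_l\in\operatorname{Span}H$, $Y'_l\in\operatorname{Span}A(z_l)$ and $|e_l|\le h^s$. The $k+1$ vectors $Y_l$ lie in a space of dimension at most $k$. So $\sum_la_lY_l=0$ for some $a$ with $\max_l|a_l|=1$. Then $\sum_la_lF(z_l)$ is within $rh^s$ of the span of $\bigcup_lA(z_l)$, which consists of at most $rq$ members of $W$. Hence $W$ captures all our cubes, contradicting Lemma 10. ∎

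### 5.3 From the Cube to the Random Design

**Proof of Theorem 4** Draw the design independently of the functions $f_t^\pm$, and condition on functions for which $F$ satisfies Lemma 10.

Fix a node set $I$ and condition on $(x_j)_{j\notin I}$. Let $\mathcal D_0=(F(x_j))_{j\notin I}$ and $w=\lfloor|I|/\Lambda\rfloor$, where $\Lambda\ge1$ is chosen below. Consider the event that, for some $W\in(\mathbb R^T)^w$, the dictionary $(\mathcal D_0,W)$ $(h^s/3)$-covers $F(x_i)$ for every $i\in I$.

By Lemma 9, on this event one of at most $h^{-C'w}$ fixed dictionaries $h^s$-covers all these vectors. Here $C'$ does not depend on $\Lambda$. Each of these dictionaries has at most $n$ members, and the points $x_i$ with $i\in I$ are independent and uniform. By Proposition 11, the event has probability at most $h^{-C'w+\eta|I|}$. Choose $\Lambda\ge2C'/\eta$, so that this is at most $h^{\eta|I|/2}$.

Let $\rho$ and $C$ be the constants of Proposition 8 for this $\Lambda$. The probability that the event occurs for some $I$ with $|I|\ge\rho n$ is at most $2^nh^{\eta\rho n/2}\le e^{-n}$.

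Take $\varepsilon=n^{-\alpha}$. Since $\alpha>s/(d+\gamma)$, we have $C\varepsilon\le h^s/3$. Proposition 8 now shows that, outside an event $\mathcal E$ of joint probability at most $e^{-n^{c_1}}$ for some $c_1>0$, no regularizer of order $r$ satisfies (3).

By Markov's inequality, with probability at least $1-e^{-n^{c_1}/2}$ over the design, the section of $\mathcal E$ has $\pi^{\otimes2T}$-measure at most $e^{-n^{c_1}/2}$. For such a design and any $\Phi$, this section contains $\{f:\operatorname{err}(\Phi,f)\le\varepsilon^2\}^{2T}$. Taking the $2T$th root proves the theorem for any $c<c_1$. ∎

### 5.4 Tuning and Fixed Orders

Bandwidths and penalty strengths are usually selected from the labels, for instance by cross-validation over a grid. This does not improve the exponent.

**Corollary 12** *In Theorem 4, suppose that $\alpha<1/2$, and let $0<c'<\min(c,1-2\alpha)$. On the same event, consider any list of at most $e^{n^{c'}}$ regularizers of order $r$ built from the design. Every rule that uses the labels to select one of their estimators has risk at least $n^{-2\alpha}/8$.*

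**Proof** By a union bound under $\pi$, some $f$ has $\operatorname{err}(\Phi,f)>n^{-2\alpha}$ for every $\Phi$ in the list. The proximal map $\hat g$ is 1-Lipschitz, so $|\hat g-f|/\sqrt n$ is an $n^{-1/2}$-Lipschitz function of $\xi$. Its variance is at most $1/n$, hence its mean is at least $\frac34n^{-\alpha}$. By Gaussian concentration, it is below $\frac12n^{-\alpha}$ with probability at most $\exp(-n^{1-2\alpha}/32)$. With probability at least $1/2$, this happens for no member of the list. ∎

For $s\le2$, we can also determine how much smoothness a fixed order exploits in high dimension.

**Corollary 13** *Let $1<s\le2$, $r\ge3$ and $s_r=s\big(1-(1-1/s)^{r-1}\big)$. On every design, some quadratic regularizer of order $r$ has risk $O(n^{-2s_r/(2s_r+d)})$. For fixed $r$ and $s$, both this exponent and the limit $2\alpha(r,s,d)$ of Theorem 4 equal $2s_r/d+O(d^{-2})$ as $d\to\infty$.*

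**Proof** Use the tables of Lemma 6 with $J=r-1$ and $h^s=n^{-s_r/(2s_r+d)}$. All regions together need $O(h^{-d}2^{du})=O(h^{-ds/s_r})=o(n)$ registers. Store them in arbitrary distinct nodes, with $z_a=g_a$ and no reference node. The forms in Steps 3 and 4 of Algorithm 1 then involve at most $J+1=r$ nodes. Penalize the sum of their squares. Each register node contributes $O(1)$ to the squared bias, so the argument of Section 3.3 gives risk $O(h^{2s}+h^{-ds/s_r}/n)$. The last claim follows by expanding the two exponents. ∎

## 6. Conclusion

We have shown that, for every smoothness above one, the group size needed for optimal convex regularization is logarithmic in the dimension. Hypernode graph Laplacians achieve this size, and general convex penalties can reduce it by at most a factor depending on $s$. For $s\le2$, they can reduce it by at most an additive constant.

Several questions remain. For $s>2$, the bounds of Corollary 5 differ by the factor $K_s$. Our results concern rates in $n$, with constants that depend on $d$, and the construction is not meant as a practical algorithm. It also gives up accuracy at its register nodes, so the size needed for optimal accuracy at every node may be larger. Finally, the analogous threshold when only a vanishing fraction of the nodes is labeled is not determined here.

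## Appendix A. Proof of Lemma 9

We use the theorem of Warren (1968) in the form that allows zero signs (see Goldberg and Jerrum, 1995). If $M\ge v$, then $M$ real polynomials of degree at most $D$ in $v$ variables realize at most $(8eDM/v)^v$ sign vectors in $\{-,0,+\}^M$.

**Proof** The case $w=0$ is trivial. Let $\Gamma$ be a $\delta$-net of the ball of radius $A$, of size at most $(1+2A/\delta)^T$. Define the *pattern* of $W$ as the set of pairs $(z,S)$ such that $z\in\Gamma$, $S$ is a set of at most $p$ positions in $(\mathcal D_0,W)$, and $z$ is within $2\delta$ of the corresponding span.

Write $\operatorname{Gr}$ for the Gram determinant, with $\operatorname{Gr}(\emptyset)=1$. A set $S$ is independent exactly when $\operatorname{Gr}(S)>0$. In that case the squared distance from $z$ to its span is $\operatorname{Gr}(S,z)/\operatorname{Gr}(S)$. The distance to a general span is the minimum over its independent subsets. So the pattern is determined by the signs of the polynomials
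$$\operatorname{Gr}(S)\qquad\text{and}\qquad\operatorname{Gr}(S,z)-4\delta^2\operatorname{Gr}(S).$$

There are $(2n/\delta)^{O(1)}$ of these polynomials, of degree at most $2p$ in the $Tw$ coordinates of $W$. Repeating some of them if necessary, Warren's theorem bounds the number of patterns by $(2n/\delta)^{Cw}$. Let $\mathcal N$ contain one list for each pattern.

Suppose that $Y$ is within $\delta$ of a span for $W$, and choose $z\in\Gamma$ within $\delta$ of $Y$. Then $z$ is within $2\delta$ of that span, hence within $2\delta$ of the corresponding span for $W'$. So $Y$ is within $3\delta$ of the latter. ∎

## Appendix B. Proof of Lemma 10

**Proof** Fix $k$ and write $R=R_k$ and $\omega=\omega_k$, so that $R^s\omega\ge h^{s-\eta}$. In this proof, only constants marked $C_T$ depend on $T$. Put
$$w=\lfloor h^{3\eta/2}R^{-d}\rfloor,\qquad N=\lceil2^{-d}h^\eta R^{-d}/(2r)\rceil.$$
Since $d(1-\sigma_k)>2\eta$, the number $N$ is at least a positive power of $n$. Also $w=O(h^{\eta/2}N)$ and $w\le n$.

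Suppose that a list $W$, padded to length $w$, captures the forbidden number of cubes. Sort the cubes by the parities of their $d$ indices. Then $N$ captured cubes lie in one class, and the bump of each of them vanishes on all the others.

*Discretization.* In each of these cubes, truncate the points $z_l$ to a dyadic grid of mesh between $h^s/2$ and $h^s$. This keeps them in the cube. Round the $a_l$ toward zero to multiples of $h^s$.

The vector $\sum_la_lz_l^Q$ changes by $O(h^s/R)=O(h^\eta\omega)$, so its norm remains at least $\omega/8$. The coordinates of $F$ are bounded and Lipschitz. Hence $Y_Q=\sum_la_lF(z_l)$ remains within $\delta=C_Th^s$ of the span of at most $rq$ members of $W$.

Apply Lemma 9 with $\mathcal D_0$ empty, $p=rq$ and $A=r\sqrt T$. At the cost of replacing $\delta$ by $3\delta$, we may take $W$ from a deterministic family of size $(2n/\delta)^{C_Tw}\le2^N$. The $N$ cubes, their rounded points and coefficients, and their sets of positions in $W$ can be chosen in at most $h^{-C_1N}$ ways, where $C_1$ does not depend on $T$.

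*Probability of one choice.* Fix all these data. Condition on every random coefficient except the vectors $\zeta_{k,Q}$ of $f_1^+,\dots,f_T^+$ in the $N$ chosen cubes. The $t$th coordinate of $Y_Q$ is then a constant plus
$$\tfrac12c_*R^s\Big\langle\zeta^{t,+}_{k,Q},\ \sum_la_lz_l^Q\Big\rangle .$$
These $NT$ coordinates are independent, and each has density $O(1/(R^s\omega))=O(h^{\eta-s})$.

Let $V\subset\mathbb R^T$ be a fixed subspace of dimension $p'\le rq$. Choose $p'$ coordinates on which a basis of $V$ has a minor of largest absolute value. By Cramer's rule, on $V$ every other coordinate is a combination of these with coefficients in $[-1,1]$. Given the chosen coordinates of $Y_Q$, the condition $\operatorname{dist}(Y_Q,V)\le3\delta$ therefore confines each other coordinate to an interval of length $6\delta(1+rq)$. For $T>rq$, it has probability at most $C_Th^{\eta(T-rq)}$. These events are independent over the $N$ cubes.

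*Union bound.* Choose $T$ with $\eta(T-rq)\ge C_1+1$ for all $k\le q$. The total probability is at most
$$2^N\,h^{-C_1N}\big(C_Th^{\eta(T-rq)}\big)^N\le(2C_Th)^N\le e^{-N}.$$
Summing over $k$ completes the proof. ∎
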